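# HOW MANY WEAVES DOES AN ISOMORPHISM TEST NEED? A SHARP THRESHOLD IN THE WALK LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SEED framework represents a graph by sampled random walks with earliest visit times (WEAVEs). Its guarantee is that the exact WEAVE distribution at length $2m-1$ determines a connected graph with at most $m$ edges. We ask how much of this guarantee survives sampling. For connected graphs on at most $n$ nodes, any isomorphism test at the guaranteed length needs $n^{\Omega(n)}$ samples in the worst case, and $n^{O(n)}$ suffice. The cost stays $n^{\Theta(n)}$ up to length $(1-\varepsilon)\binom n2\ln n$ and then collapses. At length $\binom n2(\ln n+y)$, it is superexponential if $y\to-\infty$, exponential if $y$ is bounded, and subexponential if $y\to+\infty$. From the guaranteed length onward, our bounds match up to constants in the exponent, except in a range of relative width $o(1)$ just below the threshold. They extend to maximum degree $\Delta$, with threshold $\frac12n\Delta\ln\Delta$ when $\Delta+1$ divides $n$. The lower bounds hold for every encoder and every kernel.

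## 1 INTRODUCTION

A connection with graph isomorphism is the usual evidence that a graph representation is expressive. Wang et al. (2020) give such evidence for SEED, which samples $s$ WEAVEs of length $k$, encodes them, and embeds their empirical distribution. Their theorem assumes that all WEAVEs can be enumerated. They note that this is impractical, and study the effect of $s$ and $k$ by experiment.

Replacing enumeration by sampling raises two difficulties. A test need not see the whole graph in any one walk, so slow covering does not imply a lower bound. Also, the probability of a WEAVE depends on degrees that the walk does not report, which obstructs the usual counting arguments for an upper bound. We address both in answering two questions about connected graphs.

**Q1: How many samples are needed at the length that SEED's theorem prescribes?** For at most $n$ nodes and maximum degree $\Delta$, the worst-case answer is $\Delta^{\Theta(n)}$. For unrestricted degrees, this improves the $e^{O(n^2)}$ cost of waiting for a walk that covers every edge to $n^{O(n)}$, and no further improvement is possible beyond the constant in the exponent.

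**Q2: How much longer must the walks be before the cost falls?** Write $k=tn\Delta/2$ with $t\ge2$, and let
$$\Lambda=n\ln\left(1+\Delta e^{-t}\right)+n/t. \tag{1}$$
Suppose that $\Delta+1$ divides $n$, as it does in the unrestricted case $\Delta=n-1$. We prove that $e^{\Omega(\Lambda)}$ samples are necessary, up to a constant factor. We prove a matching upper bound when $t\le(1-\varepsilon)\ln\Delta$ and when $t\ge\ln\Delta-O(1)$. For unrestricted degrees, lengthening the walks from $0.49n^2\ln n$ to $0.51n^2\ln n$ therefore reduces the cost from $e^{\Theta(n\ln n)}$ to $e^{\Theta(n/\ln n)}$.

As a by-product, reconstructing an arbitrary graph from unlabeled traces, with edges deleted at a fixed rate, takes $n^{\Theta(n)}$ traces. McGregor & Sengupta (2024) had conjectured $e^{\Omega(n^2)}$.

## 2 RELATED WORK

**Anonymous walks.** WEAVEs without attributes are the anonymous experiments of Micali & Zhu (2016), the closest earlier work. They bound the number and length of experiments needed to reconstruct a ball around the starting state of a Markov process. Ivanov & Burnaev (2018) use these walks for graph embedding, and Kim et al. (2025) derive the expressiveness of walk-based networks from cover times.

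**Cover times.** A random walk covers all nodes (Aleliunas et al., 1979) and all edges (Zuckerman, 1991) in expected time $O(mn)$. Ding et al. (2012) relate cover times to the Gaussian free field. Zhai (2018) and Dubroff & Kahn (2021) bound the probability of early covering from above. We need a bound from below, and start from a local-time formula found in Huang et al. (2018).

**Reconstruction.** Our parity gadget is that of Cai et al. (1992). Inclusion–exclusion over missing edges comes from edge reconstruction (Müller, 1977), and isolation by halving is used in population recovery (Wigderson & Yehudayoff, 2016). We also borrow the tree-size estimator of Knuth (1975) and a determinant potential like that of Cohen et al. (2016).

To our knowledge, these works give neither the superexponential lower bound for undirected graphs, nor its matching upper bound, nor the threshold.

## 3 HIDING, SEPARATING, AND COVERING

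### 3.1 OVERVIEW

Let $\mathcal G(n,\Delta)$, where $2\le\Delta<n$, be the class of connected simple graphs with between 2 and $n$ nodes and maximum degree at most $\Delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**WEAVE distance.** Run a simple random walk $v_0,\dots,v_k$ from a uniform node. Its WEAVE lists $\min\{j:v_j=v_i\}$ for $i=0,\dots,k$. This determines the traversed subgraph up to isomorphism. Let $\delta_k(G,H)$ be the total variation distance between the WEAVE distributions of $G$ and $H$. Taking prefixes shows that it is nondecreasing in $k$.

**Sampling number.** A test receives $s$ independent WEAVEs of length $k$ from each of two unknown graphs in $\mathcal G(n,\Delta)$. Let $s(n,\Delta,k)$ be the least $s$ for which some test decides isomorphism with error at most $1/3$ on every pair. Computation is unrestricted.

The analysis has three components.

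- **Hiding.** We construct pairs that differ only in the parity of many bits, each of which is hard to observe.
- **Separating.** We distinguish two graphs from walks that leave many edges unseen.
- **Covering.** We bound the probability that one walk sees every edge.

Proofs not given in this section are in the Appendix.

### 3.2 HIDING

The gadget has $r\ge3$ cells indexed by $\mathbb Z_r$. For $a,b\in\mathbb Z_2$, cell $i$ contains *links* $u_{i,a}$, *ports* $p_{i,b}$, and *middle nodes* $c_{i,a,b}$. The node $c_{i,a,b}$ is adjacent to $u_{i,a}$, $p_{i,b}$ and $u_{i+1,a+b}$. A vector $z\in\mathbb Z_2^r$, of weight $|z|$, *marks* the ports $p_{i,z_i}$.

**Lemma 1.** *Two markings of the same parity are related by a gadget automorphism that preserves every cell. The links and the middle neighbors of the marked ports induce a connected graph if and only if $|z|$ is odd.*

We hide each mark as one missing edge from the port to a large pool of interchangeable nodes. To the observer, a missing edge looks like an untraversed one.

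**Lemma 2.** *Take $a$ pairs of ports, a pool of $b\ge2a$ nodes, and $0<q<1$. Choose independently and uniformly $z\in\mathbb Z_2^a$ and an injection $\pi$ from $\{1,\dots,a\}$ to the pool. Let $U$ contain all pairs $p_{i,z_i}\pi(i)$, and every other port–pool pair independently with probability $q$. Then*
$$\mathbb E\left|\mathbb E\left[(-1)^{|z|}\mid U\right]\right|\le\bigl(1+(b-2a)q\bigr)^{-a/2}.$$

A walk misses edges dependently and may divide its time unevenly. The next theorem accounts for both effects.

**Theorem 1.** *Let $k=tn\Delta/2$ with $t\ge2$.*

*(a) Some non-isomorphic $G,H\in\mathcal G(n,\Delta)$ satisfy $\delta_k(G,H)\le Ce^{-cn/t}$.*

*(b) If $\Delta+1$ divides $n$, some such pair satisfies $\delta_k(G,H)\le Ce^{-c\Lambda}$.*

### 3.3 SEPARATING

An *arc* is an ordered pair of distinct nodes, and a graph contains both arcs of each of its edges. Two closed walks with the same visit counts carry the same degree factors. We therefore seek an inclusion–exclusion formula whose terms all have the same visit counts.

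**Lemma 3.** *Let $\mathcal X$ be a nonempty family of graphs of maximum degree at most $\Delta$ on the same $n$ nodes, all containing a spanning tree $T$. There are disjoint arc sets $S\supseteq T$ and $Y$ such that:*

1. *exactly one member of $\mathcal X$ contains $S$ and avoids $Y$;*
2. *$|S|\le C(n\ln\Delta+\ln|\mathcal X|)$;*
3. *for each $Z\subseteq Y$, some $f_Z:S\to\{-1,0,1\}$ has the same outgoing sum and the same incoming sum as $\mathbf 1_Z$ at every node.*

**Theorem 2.** *If $G,H\in\mathcal G(n,\Delta)$ are non-isomorphic and $k\ge2\max\{|E(G)|,|E(H)|\}-1$, then $\delta_k(G,H)\ge\Delta^{-Cn}$.*

### 3.4 COVERING

Lemma 1 of Wang et al. (2020) says that an edge-covering walk of length $2m-1$ exists. We bound the probability of drawing one.

**Theorem 3.** *In a connected graph with $n\ge2$ nodes and $m$ edges, a random walk of length $k\ge2m-1$ from any node traverses every edge with probability at least*
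$$\exp\left(-C\left(1+mn/k+me^{-k/m}\right)\right).$$

The coefficient of $k/m$ in the last term is exactly one. This is what locates the threshold.

### 3.5 THE TRADE-OFF

**Theorem 4.** *Let $2\le\Delta<n$ and $k=tn\Delta/2$ with $t\ge2$. Then*
$$\ln s(n,\Delta,k)\le C\left(1+\min\{n\ln\Delta,\ n\Delta e^{-t}+n/t\}\right).$$
*If $\Delta+1$ divides $n$, then also $\ln s(n,\Delta,k)\ge c\Lambda-C$.*

*Proof.* For the pair in Theorem 1(b), the inputs generated by $(G,G)$ and $(G,H)$ are at distance at most $s\delta_k(G,H)$. A test requires this to be at least $1/3$, which gives the lower bound.

For the upper bounds, we identify each graph with error at most $1/6$. There are at most $2^{n^2}$ candidates. By Theorem 2, each pair of candidates has an event whose probabilities differ by at least $\Delta^{-Cn}$. By Hoeffding's inequality, $O(n^2\Delta^{2Cn})$ samples estimate all these probabilities to within a third of that gap.

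Alternatively, output the sampled subgraph with the most edges. If $p$ is the bound of Theorem 3 at $m=n\Delta/2$, then $\lceil2/p\rceil$ samples suffice. ∎

## 4 CONSEQUENCES

### 4.1 WALK LENGTH AND SAMPLING NUMBER

Table 1 specializes Theorem 4 to all connected graphs on at most $n$ nodes.

| Walk length $k=t\binom n2$ | $1+\ln s$ |
|---|---|
| $2\le t\le(1-\varepsilon)\ln n$ | $\Theta(n\ln n)$ |
| $t=\ln n-y$, with $1\le y\le\varepsilon\ln n$ | $\Omega(ny)$ and $O(n\min\{e^y,\ln n\})$ |
| $t=\ln n+y$, with $-A\le y\le\ln\ln n$ | $\Theta(ne^{-y})$ |
| $t\ge\ln n+\ln\ln n$ | $\Theta(1+n^3/k)$ |

Table 1: Worst-case sampling number for fixed $\varepsilon\in(0,1)$, fixed $A$, and large $n$.

The answer to Q1 needs no divisibility. Replace $n$ by the largest multiple of $\Delta+1$ not exceeding it. Then $k=n\Delta\ge2m-1$ corresponds to $t\le4$, and the lower bound is $\Delta^{cn}/C$. Theorem 2 matches it.

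Encoding and distribution embedding are functions of the samples. No choice of these components can therefore beat the lower bounds.

### 4.2 GRAPH TRACES

A *trace* of a graph keeps each node independently with probability $p_v$, keeps each surviving edge independently with probability $p_e$, and erases the labels.

**Corollary 1.** *For fixed $0<p_v\le1$ and $0<p_e<1$, the number of traces needed to reconstruct an arbitrary $n$-node graph with probability $2/3$ is $n^{\Theta(n)}$.*

## 5 CONCLUSION

In the worst case, SEED's isomorphism guarantee costs $n^{\Theta(n)}$ samples. The cost passes from superexponential to subexponential in a window of width $\Theta(n^2)$ around length $\binom n2\ln n$. Our bounds do not match in the second row of Table 1 when $y\to\infty$ and $y=o(\ln n)$. We leave that range open.

## A STANDARD TOOLS

**Clocks.** Give each arc of the graph an independent rate-one Poisson clock, which runs only while the walk is at its tail. The walk jumps along an arc when its clock rings. The jumps form a simple random walk. The *local time* of a node is the time spent there. Non-edges have clocks that never ring.

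**Circulations.** A *circulation* $N$ assigns nonnegative integers to arcs so that the incoming and outgoing sums at each node $x$ have a common value $N_x$. Suppose that its support is connected and spanning. By the BEST theorem, the number of closed walks from $o$ with arc counts $N$ is
$$\kappa_o(N)\,N_o\prod_x(N_x-1)!\Big/\prod_{(x,y)}N_{xy}!. \tag{2}$$
Here $\kappa_o(N)\ge1$ counts spanning trees directed toward $o$, weighted by $N$.

Given edge weights $\lambda_e\ge0$, let $Q_\lambda$ give both arcs of each edge $e$ independent Poisson$(\lambda_e)$ counts. Let Circ be the event that these counts form a circulation. Write $\mathcal E_\lambda(\theta)=\sum_{e=xy}\lambda_e(\theta_x-\theta_y)^2$. Fourier inversion, with $\theta_o=0$, gives
$$Q_\lambda(\mathrm{Circ})=\int_{[-\pi,\pi]^{n-1}}e^{-2\sum_{e=xy}\lambda_e(1-\cos(\theta_x-\theta_y))}\frac{d\theta}{(2\pi)^{n-1}}\ge\int_{[-\pi,\pi]^{n-1}}e^{-\mathcal E_\lambda(\theta)}\frac{d\theta}{(2\pi)^{n-1}}. \tag{3}$$
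Restricting to $|\theta_x|\le\beta\le1$ yields
$$Q_\lambda(\mathrm{Circ})\ge(\beta/\pi)^n\exp\Bigl(-4\beta^2\sum_e\lambda_e\Bigr). \tag{4}$$

## B PROOFS FOR LEMMAS 1 AND 2

*Proof of Lemma 1.* If $y$ has even weight, choose $h\in\mathbb Z_2^r$ with $h_{i+1}=h_i+y_i$. The map
$$u_{i,a}\mapsto u_{i,a+h_i},\qquad p_{i,b}\mapsto p_{i,b+y_i},\qquad c_{i,a,b}\mapsto c_{i,a+h_i,b+y_i}$$
is an automorphism taking $z$ to $z+y$.

The induced graph in the statement consists of the paths $u_{i,a},c_{i,a,z_i},u_{i+1,a+z_i}$. They form one cycle if $|z|$ is odd and two otherwise. ∎

*Proof of Lemma 2.* Let $\Pi$ be the set of injections. Under a reference measure $Q$, put every pair in $U$ independently with probability $q$. Set $\xi_{iv}=\mathbf 1\{p_{i,0}v\in U\}-\mathbf 1\{p_{i,1}v\in U\}$. The quantity to be bounded is
$$\frac1{(2q)^a|\Pi|}\,\mathbb E_Q\Bigl|\sum_{\pi\in\Pi}\prod_i\xi_{i\pi(i)}\Bigr|.$$
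The $|\xi_{iv}|$ are independent Bernoulli variables with mean $p=2q(1-q)$. Given them, the signs are independent and uniform. Call $\pi$ *valid* if its product is nonzero, and let $K$ count valid injections. Their products are conditionally orthonormal, so the expectation is at most
$$\mathbb E_Q\sqrt K=|\Pi|\,p^a\,\mathbb E_Q[K^{-1/2}\mid\pi_0\text{ valid}],$$
where $\pi_0$ is any fixed injection.

Condition on $\pi_0$ being valid, and build an injection one index at a time. Index $i$ chooses uniformly among $\pi_0(i)$ and the unused nodes $v$ outside the range of $\pi_0$ with $|\xi_{iv}|=1$. Let $d_i$ be its number of choices. Given $|\xi|$, the mean of $\prod_id_i$ is the number of possible outcomes, which is at most $K$. Jensen's inequality gives $\mathbb EK^{-1/2}\le\mathbb E\prod_id_i^{-1/2}$.

Given the earlier rows and choices, $d_i-1$ dominates a binomial variable with parameters $b'=b-2a$ and $p$. The conditional mean of $1/d_i$ is therefore at most
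$$\int_0^1(1-pu)^{b'}du\le\int_0^1e^{-b'pu}du\le\frac1{1+b'p/2}.$$
The original quantity is thus at most $(1-q)^a(1+b'q(1-q))^{-a/2}\le(1+b'q)^{-a/2}$. ∎

## C PROOF FOR THEOREM 1

Each gadget construction below is a random graph on a fixed node set. Its marking $z$ is uniform, and its isomorphism class is $G$ or $H$ according to the parity of $|z|$. If $W$ is the walk with node names visible, then
$$\delta_k(G,H)\le\max_{|f|\le1}\mathbb E\left[(-1)^{|z|}f(W)\right]. \tag{5}$$

### C.1 PART (a)

We may assume that $n/t$ is large. If $\Delta<200$, take cycles of lengths $n$ and $n-1$, and project the same walk on $\mathbb Z$ to both. The WEAVEs agree unless that walk moves at least $(n-1)/2$ from its start. This has probability at most $2e^{-(n-1)^2/(8k)}\le2e^{-cn/t}$.

**Construction.** For $\Delta\ge200$, let $\ell=\lceil C_1t\rceil$ with $C_1$ a large constant, $r=\lfloor n/(12\ell)\rfloor$, and $j=\lfloor\Delta/100\rfloor$. Extend the gadget as follows.

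- Add nodes $\mathbb Z_{r\ell}$, and join those at cyclic distance at most $j$. Note that $2j<r\ell$.
- Join node $i\ell$ to both ports of cell $i$.
- Attach a path of $\ell$ edges to every port, and call its far end a *tip*.
- In each cell, attach one extra leaf to the tip of the marked port.

The graph lies in $\mathcal G(n,\Delta)$. The middle nodes are those of degree three, and the links are the nodes with only middle neighbors. The marked ports carry the longer pendant paths. By Lemma 1, the two parities give exactly two isomorphism classes.

A walk that avoids the tips and the extra leaf of cell $i$ has the same probability for both values of $z_i$, so it contributes zero to (5). Any other walk completes at least $r-1$ successive passages from the set of ports to the set of tips.

**Passage times.** During a passage, group the nodes into links, middle nodes, ports, levels of the pendant paths, and residues modulo $\ell$ in $\mathbb Z_{r\ell}$. The walk projects to a walk on a network. The conductance between two groups is the number of arcs from one to the other, divided by $r$.

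The total weighted degree is at most $20j\ell$, and every group is within resistance $4\ell$ of the tips. By the commute-time identity, the tips are reached from anywhere in expected time at most $80j\ell^2$.

Each of the $\ell$ path edges is a bridge of conductance two, with total weighted degree at least $2j\ell$ on the port side. Crossing it takes expected time at least $j\ell$, so a passage has mean at least $j\ell^2$. Together with the upper bound and the Markov property, this shows that a passage lasts more than $j\ell^2/2$ steps with probability at least $1/160$.

The passage lengths are independent. By the Chernoff bound, except with probability $e^{-cr}$, the first $r-1$ passages take at least $(r-1)j\ell^2/640\ge cn\Delta\ell$ steps. This exceeds $k$ when $C_1$ is large. Since $r\ge cn/t$, part (a) follows. ∎

### C.2 PART (b)

Put $L=\ln\Delta$ and $\rho=\ln(1+\Delta e^{-t})$. Part (a) suffices if $\rho\le1/t$. It also suffices if $\Delta$ is bounded, since $\rho\le\Delta/t$. We may thus assume that $\Delta$ is large and $\rho>1/t$. Then $t\le2L$ and $\rho\ge1/(2L)$, and it is enough to prove $\delta_k\le Ce^{-cn\rho}$.

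**Construction.** Take $B=n/(\Delta+1)$ disjoint cliques, called *blocks*, of size $\Delta-3$. Let $g=\lfloor(\Delta-3)/20\rfloor$. Place the nodes of a gadget with $gB$ cells in the blocks, with $g$ consecutive cells in each. The other nodes of a block, at least $12g$ of them, form its *pool*.

Choose $z$ uniformly. Independently, choose a uniform injection $\pi$ sending each cell to the pool of its block. Let $F$ consist of the gadget and the edges $p_{i,z_i}\pi(i)$. Our graph is the symmetric difference of $F$ with the union of the cliques.

This graph is connected and has maximum degree at most $\Delta$. Every node has at least $\Delta-8$ neighbors in its own block. Ports and pool nodes have no neighbors elsewhere.

Two nodes share a block exactly when they have more than $\Delta/2$ common neighbors, so the graph determines $F$. In $F$, the links are the nodes of degree four and the marked ports are the neighbors of leaves. By Lemma 1 and the symmetry of each pool, the two parities give exactly two isomorphism classes.

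**Records.** Run the walk with clocks for $k$ jumps. If $k_j$ jumps land in block $j$, put $a_j=\lceil k_j/\Delta^2\rceil$. Then
$$\sum_ja_j\le B(t/2+2). \tag{6}$$
Set $\tau_j=a_j+2$ if $a_j\le L$, and $\tau_j=\infty$ otherwise. Let $X$ be the set of ports and pool nodes whose local time exceeds the value $\tau_j$ of their block. Call $(\tau,X)$ the *record* of the walk. We claim that
$$\Pr\left(|X|>2n/\sqrt\Delta\right)\le\Delta^{-n}. \tag{7}$$

Fix a possible vector $\tau$, without conditioning on it, and consider a port or pool node in a block with $\tau_j=a+2<\infty$.

- The node is *busy* if it receives more than $(a+1)\Delta$ of the first $a\Delta^2$ landings in its block.
- The node is *slow* if its clocks ring at most $(a+1)\Delta+1$ times in $[0,a+2]$.

When the record has this $\tau$, every node of $X$ is busy or slow.

Given the graph and the past, a landing in a block hits a specified port or pool node with probability at most $1/(\Delta-8)$. For a fixed set $X'$ of such nodes, the total of the counts that define "busy" therefore has moment generating function at most $\exp(\mu(e^\theta-1))$ for $\theta\ge0$. Here $\mu$ is the sum of $a\Delta^2/(\Delta-8)$ over $X'$, so $\mu\le2L\Delta|X'|$. If all of $X'$ is busy, the total exceeds $\mu$ by at least $\Delta|X'|/2$. The Chernoff bound gives probability at most $e^{-c\Delta|X'|/L}$.

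The same bound holds for all of $X'$ being slow, since the ring counts are independent Poisson variables with means at least $(a+2)(\Delta-8)$. Take $|X'|=\lceil n/\sqrt\Delta\rceil$. A union bound over at most $(L+2)^B2^n$ choices of $(\tau,X')$ proves (7).

**One record.** Fix a possible record with $|X|\le2n/\sqrt\Delta$. For ports and pool nodes outside $X$, reveal their clocks up to the time $\tau_j$ of their block. Reveal all other clocks entirely, and reveal the starting node. Call these data $D$.

The variable $f(W)\mathbf 1\{\text{the record is }(\tau,X)\}$ is a function of $D$. Indeed, we can simulate the walk from $D$, and if an unrevealed part of a clock is needed, the record must be different. So this record contributes at most $\mathbb E|\mathbb E[(-1)^{|z|}\mid D]|$ to (5).

Call cell $i$ *spoiled* if $\pi(i)$ or one of its ports lies in $X$. Reveal also the spoiled cells and their values $(z_i,\pi(i))$, which can only increase the bound. The remaining marks and injections are uniform, and independent across blocks.

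Call block $j$ *good* if $\tau_j<\infty$ and it contains at most $g/2$ nodes of $X$. A good block has between $g/2$ and $g$ unspoiled cells. It has at least $11g$ pool nodes that are neither in $X$ nor assigned to spoiled cells.

Among the pairs formed by these pool nodes and the unspoiled ports, let $U$ be those with no revealed ring in either direction. Then $U$ has the law in Lemma 2, with $q=e^{-2\tau_j}$. Given $U$, the other data carry no information about the remaining marks of this block. Since $9g\ge\Delta/3$, the record contributes at most
$$\prod_{j\text{ good}}\left(1+\tfrac13\Delta e^{-2\tau_j}\right)^{-g/4}\le\exp\Bigl(-cg\sum_{j\text{ good}}\psi(a_j)\Bigr),\qquad\psi(a)=\ln(1+\Delta e^{-2a}).$$
Here we used $\ln(1+\alpha x)\ge\alpha\ln(1+x)$ for $0\le\alpha\le1$.

**Summation.** The function $\psi$ is convex and decreasing. For any walk with this record, (6) therefore gives $\sum_j\psi(a_j)\ge e^{-4}B\rho$.

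Blocks with $a_j>L$ account for at most $B/\Delta$ of this sum. The other blocks that are not good number at most $CB/\sqrt\Delta$, and account for at most $CBL/\sqrt\Delta$. Both amounts are negligible because $\rho\ge1/(2L)$. Each record thus contributes at most $e^{-cn\rho}$.

There are at most $e^{CnL/\sqrt\Delta}$ records with $|X|\le2n/\sqrt\Delta$. Summing over them and adding (7) gives $\delta_k\le Ce^{-cn\rho}$. ∎

## D PROOF FOR LEMMA 3

*Proof.* Make two copies $x^+,x^-$ of every node. Regard an arc $e=(x,y)$ as the edge $x^+y^-$, with vector $b_e=\mathbf 1_{x^+}-\mathbf 1_{y^-}$. Start with $Y=\emptyset$ and with $S$ the arcs of $T$, which form two trees on the copies.

If some member of $\mathcal X$ has an arc within one side of the bipartition of $T$, add one such arc to $S$. This joins the two trees. Call a member *alive* if it contains $S$ and avoids $Y$. In either case, every arc of an alive member lies within a component of the initial forest.

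Delete one coordinate from each component, and define
$$A=\sum_{e\in S}b_eb_e^\top-\sum_{e\in Y}b_eb_e^\top.$$
Initially $A$ is positive definite with determinant one. While two members are alive, choose an arc $e$ on which they differ, and put $w=b_e^\top A^{-1}b_e$.

- If $w>1/2$, add $e$ to $S$. The determinant is multiplied by $1+w>3/2$.
- If $w\le1/2$, add $e$ to $S$ or to $Y$, whichever leaves at most half of the alive members. The matrix stays positive definite, and its determinant is multiplied by $1\pm w\ge1/2$.

The process ends with exactly one alive member. There are at most $\log_2|\mathcal X|$ steps of the second kind. Every diagonal entry of $A$ is at most $\Delta$, so Hadamard's inequality gives $\det A\le\Delta^{2n}$. Hence there are at most $\log_{3/2}(\Delta^{2n}|\mathcal X|)$ steps of the first kind. This proves properties 1 and 2.

Take the indicator of any set of copies, and shift it on each component so that it vanishes at the deleted coordinate. Positivity of $A$ on this vector shows that the corresponding cut has at least as many edges of $S$ as of $Y$. The demand $\sum_{e\in Z}b_e$, in the full coordinates, thus satisfies every cut condition in the undirected network $S$ with unit capacities. The integral max-flow min-cut theorem gives $f_Z:S\to\{-1,0,1\}$ with $\sum_{e\in S}f_Z(e)b_e=\sum_{e\in Z}b_e$. This is property 3. ∎

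## E PROOF FOR THEOREM 2

*Proof.* Apply (2) with count one on every arc of a connected graph with $m$ edges and degrees $d_x$. The resulting walks traverse every edge before their last step. Hence
$$\Pr(\text{all edges are traversed in }2m-1\text{ steps})\ge\prod_x\frac{(d_x-1)!}{d_x^{d_x}}\ge e^{-4m}. \tag{8}$$

Let $m$ be the larger edge count of $G$ and $H$, and put $\delta=\delta_{2m-1}(G,H)$. A WEAVE covering the graph with $m$ edges cannot occur in the other graph, so $\delta\ge e^{-4m}$. We may therefore assume $m\ge C_2n\ln\Delta$ for a large constant $C_2$. We may also assume that $G$ has exactly $n$ nodes.

**WEAVE probabilities.** Fix a spanning tree $T$ of $G$, with node set $V$ and root $o$. It has at most $n\Delta^{n-1}$ embeddings into each graph. Every embedding is a bijection, and pulls the graph back to a graph on $V$ containing $T$.

Let $\mathcal X$ be the family of these pullbacks. Let $\mu(X)$ be the number of embeddings into $G$ that produce $X$, minus the number into $H$. Since $G\not\cong H$, we have $|\mu(X)|\ge1$ on $\mathcal X$.

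Call a circulation on $V$ *admissible* if it is positive on the arcs of $T$ and has total at most $2m-1$. Define
$$\Psi(N)=\sum_{X\in\mathcal X}\mu(X)\,\mathbf 1\{\operatorname{supp}N\subseteq X\}\prod_x\deg_X(x)^{-N_x},\qquad\omega(N)=\frac{\prod_xN_x!}{\prod_{(x,y)}N_{xy}!}.$$
For a closed walk with admissible counts $N$, the probabilities of its WEAVE in $G$ and $H$ differ by $\Psi(N)/n$.

By (2), at least $\omega(N)/\prod_xN_x\ge\Delta^{-n}\omega(N)$ walks from $o$ have these counts. The inequality holds because $\sum_xN_x<n\Delta$. If $\Psi(N)\ne0$, at most $n\Delta^{n-1}$ admissible walks share any one of these WEAVEs, since each is determined by an embedding of $T$ into the traversed graph. Summing over fewer than $n\Delta$ lengths gives
$$\sum_{N\text{ admissible}}\omega(N)|\Psi(N)|\le2n^3\Delta^{2n}\delta. \tag{9}$$

**Cancellation.** Take $S$, $Y$ and the isolated member $X$ from Lemma 3. Then $|S|\le Cn\ln\Delta$. Let $\mathcal N$ be the set of admissible circulations on $X$ that equal two on every arc of $S$ and on its reverse.

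For $N\in\mathcal N$ and $Z\subseteq Y$, put $N^Z=N+\mathbf 1_Z-f_Z$. This circulation is admissible, has the same node sums as $N$, and has support $\operatorname{supp}N\cup Z$. Inclusion–exclusion removes every member of $\mathcal X$ that meets $Y$, leaving
$$\sum_{Z\subseteq Y}(-1)^{|Z|}\Psi(N^Z)=\mu(X)\prod_x\deg_X(x)^{-N_x}.$$
The map $(N,Z)\mapsto N^Z$ is injective, and $\omega(N^Z)\ge3^{-|S|}\omega(N)$. So (9) implies
$$\sum_{N\in\mathcal N}\omega(N)\prod_x\deg_X(x)^{-N_x}\le\Delta^{Cn}\delta. \tag{10}$$

**Total weight.** Put $\lambda=1/2$ on the edges of $X$. Each summand in (10) is the $Q_\lambda$-probability of $N$ conditional on its outgoing sums. The left side is therefore at least $Q_\lambda(\mathcal N)$.

Apply (4), with $\beta=\Delta^{-1/2}$, to the edges whose counts are not prescribed. The total count is Poisson with mean at most $m$, so
$$Q_\lambda(\mathcal N)\ge\left(e^{-1/2}/8\right)^{2|S|}\left(e\pi\sqrt\Delta\right)^{-n}-e^{-m/3}\ge\Delta^{-Cn}$$
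when $C_2$ is large. Together with (10), this proves the theorem. ∎

## F PROOF FOR THEOREM 3

Let $\kappa(\lambda)$ be the sum of $\prod_{e\in T}\lambda_e$ over spanning trees $T$. The *free field* with weights $\lambda$ has $\eta_o=0$ and density $\pi^{-(n-1)/2}\kappa(\lambda)^{1/2}e^{-\mathcal E_\lambda(\eta)}$. The variance of $\eta_x-\eta_y$ is half the effective resistance between $x$ and $y$.

We use the Gaussian correlation inequality (Royen, 2014): for a centered Gaussian measure and symmetric convex sets $K,K'$, we have $\Pr(K\cap K')\ge\Pr(K)\Pr(K')$. Part (a) below is a standard small-ball estimate.

**Lemma 4.** *(a) Let $\xi_0=0,\xi_1,\dots,\xi_J$ be centered and jointly Gaussian, with $\mathbb E(\xi_i-\xi_j)^2\le\sigma^2|i-j|$. Then $\Pr(\max_i|\xi_i|\le b)\ge e^{-CJ\sigma^2/b^2}$.*

*(b) Condition the unit-weight free field on $|\eta_z|\le b_z$ for all $z$, where $0<b_z\le b$. Let $f$ be smooth, even and convex on $[-b,b]$. Then $\mathbb Ef(\eta_x)-\mathbb Ef(\eta_y)\le\frac12\max f''$ for adjacent $x,y$.*

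*Proof.* (a) Each $\xi_j$ is a sum of increments over dyadic intervals, at most one of each length $2^i$. Put $u_i=\sigma^22^i/b^2$. It suffices that each of the at most $J/2^i$ increments of length $2^i$ has absolute value at most $cb\min(u_i^{1/4},u_i^{-1/4})$.

Let $h(v)=-\ln\Pr(|\mathcal N(0,1)|\le v)$. By Gaussian correlation, the negative logarithm of the probability is at most
$$\frac{J\sigma^2}{b^2}\sum_iu_i^{-1}h\left(c\min(u_i^{-1/4},u_i^{-3/4})\right).$$
The sum is uniformly bounded, because $h$ grows logarithmically at zero and has Gaussian decay at infinity.

(b) Let $g=f'$, extended by constants outside $[-b,b]$, and put $v(z)=\mathbb E[g(\eta_x)\eta_z]$. By convexity, it suffices to bound $v(x)-v(y)$. We may assume $x\ne o$, since otherwise $v=0$.

Replace the conditioning by the weight $\exp(-\sum_zU_z(\eta_z))$, where $U_z(u)=(u/b_z)^{2p}$, and let $p\to\infty$ at the end. For $z\ne o$, integration by parts gives
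$$2\sum_{w\sim z}(v(z)-v(w))=\mathbf 1\{z=x\}\,\mathbb Eg'(\eta_x)-\mathbb E[g(\eta_x)U_z'(\eta_z)].$$
The density is even and log-supermodular. By the FKG inequality, the last expectation is nonnegative and $v\ge0=v(o)$. So $v$ is subharmonic at every node except $x$, and attains its maximum at $x$. In the equation for $z=x$, all terms on the left are then nonnegative. Hence $2(v(x)-v(y))\le\max f''$. ∎

*Proof of Theorem 3.* In this proof, put $t=k/m$. By (8), we may assume that $t$ exceeds a large constant.

**Step 1: a target region.** If $m\le ne^{t/2}$ (the *sparse case*), set $\tau=0.4t$ and call every edge *weak*.

Otherwise (the *dense case*), set $\tau=t/2-5$ and $\gamma=e^{-t/4}$. Consider the edges of effective resistance at most $\gamma$, and call their components with at least $1/\gamma$ nodes *clusters*. The edges of these components are *strong*, and all other edges are weak. The effective resistances of all edges sum to $n-1$, so at most $2n/\gamma$ edges are weak.

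Let $K$ be the box defined by $|\eta_x|\le\sqrt\tau/20$ for all nodes and $|\eta_x|\le1/\sqrt\tau$ for nodes in clusters. For the unit-weight free field, we claim that
$$\Pr(K)\ge e^{-Cn/\tau}. \tag{11}$$
Choose one representative in each cluster, and consider the following symmetric convex events.

- All $|\eta_x|\le\sqrt\tau/20$. By Lemma 4(a) along a tour of a spanning tree, this has probability at least $e^{-Cn/\tau}$.
- All representatives satisfy $|\eta_x|\le1/(2\sqrt\tau)$. There are at most $\gamma n$ of them, and a centered Gaussian density decreases along rays. Rescaling the previous bound gives probability at least $(10/\tau)^{\gamma n}e^{-Cn/\tau}$.
- In a given cluster with $n'$ nodes, all values are within $1/(2\sqrt\tau)$ of the representative's value. By Lemma 4(a), this has probability at least $e^{-Cn'\gamma\tau}$.

Gaussian correlation now gives (11).

**Step 2: an exact formula.** Run the walk with clocks from its starting node $o$ until the local time at $o$ is $\tau$. Write the local times as $\ell_x=\phi_x^2$, with $\phi_x=\sqrt\tau+\eta_x\ge0$. Let $N$ be the arc counts, and let $M_e$ be the sum of the two counts on an edge $e$.

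A specified spanning closed walk has local-time density
$$e^{-\sum_xd_x\ell_x}\,\frac{\tau^{N_o}}{N_o!}\prod_{x\ne o}\frac{\ell_x^{N_x-1}}{(N_x-1)!}.$$
Put $\lambda_{xy}=\phi_x\phi_y$. For a circulation, $\prod_x\ell_x^{N_x}=\prod_{(x,y)}\lambda_{xy}^{N_{xy}}$. Also, $\sum_xd_x\ell_x=\mathcal E_1(\eta)+2\sum_e\lambda_e$.

Let $P$ be the probability that $\eta\in K$ and every edge is traversed. Multiplying by (2) gives
$$P=\int_Ke^{-\mathcal E_1(\eta)}\,\mathbb E_{Q_\lambda}\left[\kappa_o(N);\ \mathrm{Circ},\ \text{all }M_e\ge1\right]\prod_{x\ne o}\frac{2\,d\eta_x}{\phi_x}. \tag{12}$$
On $K$, every $\lambda_e$ lies in $[0.9\tau,1.11\tau]$, and $\lambda_e\ge\tau-2$ on strong edges.

**Step 3: the Poisson expectation.** By the matrix-tree theorem, $\kappa_o(N)$ is the determinant of a reduced directed Laplacian. For a circulation, its symmetric part is the reduced Laplacian with weights $M/2$. Adding an antisymmetric matrix to a positive definite one cannot decrease the determinant. Hence $\kappa_o(N)\ge\kappa(M/2)$ on the event in (12).

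Condition on the differences $J_e=N_{xy}-N_{yx}$. They determine Circ and leave the edges independent. Increasing both counts on $e$ by one multiplies their probability by $\lambda_e^2/((N_{xy}+1)(N_{yx}+1))$. This ratio therefore has conditional mean at most one. The AM–GM and Jensen inequalities then give $\mathbb E[M_e/2\mid J]\ge\lambda_e-1$.

Also, $\Pr(M_e=0\mid J)=\mathbf 1\{J_e=0\}/I(\lambda_e)$, where
$$I(\lambda)=\sum_{a\ge0}\lambda^{2a}/a!^2=\Theta\bigl(e^{2\lambda}/\sqrt\lambda\bigr).$$
Expand $\kappa(M/2)$ over trees, and apply Jensen's inequality to the average over $J$. The expectation in (12) is at least
$$\kappa(\lambda)\,(1-2/\tau)^n\,Q_\lambda(\mathrm{Circ})\exp\Bigl(-2\sum_e\frac{Q_\lambda(J_e=0\mid\mathrm{Circ})}{I(\lambda_e)}\Bigr). \tag{13}$$

There are at most $ne^{t/2}$ weak edges, and each contributes at most $e^{-0.7t}$ to the sum. Their total is at most $Cn/t$.

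In the dense case, let $Z$ count the strong edges with $J_e=0$. Without conditioning, these events are independent, and each has probability $O(\tau^{-1/2})$. Using (4) with $\beta=1/\tau$, we get
$$\mathbb E[Z\mid\mathrm{Circ}]\le\ln\mathbb Ee^Z-\ln Q_\lambda(\mathrm{Circ})\le C\left(m/\sqrt\tau+n\ln\tau\right)\le Cm/\sqrt\tau.$$
On strong edges $1/I(\lambda_e)\le C\sqrt\tau e^{-t}$, so their total contribution is at most $Cme^{-t}$.

Finally, (3) and Lemma 4(a), applied to the free field with weights $\lambda$, give
$$Q_\lambda(\mathrm{Circ})\ge(4\pi)^{-(n-1)/2}\kappa(\lambda)^{-1/2}e^{-Cn/\tau}.$$
Substitute these bounds into (13) and (12), and use (11). With the expectation now taken over the unit-weight free field,
$$P\ge e^{-C(n/t+me^{-t})}\;\mathbb E\left[\left(\frac{\kappa(\lambda)}{\kappa(1)\prod_{x\ne o}\phi_x^2}\right)^{1/2}\,\middle|\,K\right]. \tag{14}$$

**Step 4: the determinant ratio.** The ratio in (14) is the average of $\prod_{x\ne o}\phi_{\mathrm{parent}(x)}/\phi_x$ over spanning trees rooted at $o$. By the symmetry $\eta\mapsto-\eta$,
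$$\mathbb E[\ln\phi_x\mid K]=\tfrac12\ln\tau-\mathbb E[f(\eta_x)\mid K],\qquad f(u)=-\tfrac12\ln(1-u^2/\tau).$$
Since $f''\le2/\tau$ on the box, Lemma 4(b) shows that these means differ by at most $1/\tau$ across an edge. By Jensen's inequality, the expectation in (14) is at least $e^{-n/(2\tau)}$. Thus $P\ge e^{-C(n/t+me^{-t})}$.

**Step 5: the number of jumps.** When $\eta\in K$, the number of jumps is at most the number of rings of all clocks up to the largest local times that $K$ allows. The latter is a Poisson variable.

In the sparse case, its mean is at most $0.9k$, so it exceeds $k$ with probability at most $e^{-k/200}$.

In the dense case, its mean is at most $2m(\tau+3)+8n\tau/\gamma\le k-2m$, so it exceeds $k$ with probability at most $e^{-2m/t}$. In this case $n<me^{-t/2}$.

For large $t$, the tail probability is at most $P/2$ in both cases. The first $k$ jumps therefore traverse every edge with probability at least $P/2$. ∎

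## G PROOF FOR COROLLARY 1

*Proof.* For the lower bound, use the construction of Appendix C.2 with one block of $n$ nodes and $g=\lfloor n/20\rfloor$. Delete edges first and keep the labels. The absent port–pool pairs carry all information about $z$, and they follow Lemma 2 with $q=1-p_e$. The two parities are thus at distance at most $(1+10gq)^{-g/2}=n^{-\Omega(n)}$. Deleting nodes and erasing labels cannot increase this distance.

For the upper bound, take two non-isomorphic graphs and their at most $2\cdot n!$ labeled copies. Repeatedly choose a node pair on which the remaining copies disagree, and keep the smaller part. This gives a copy $X$ identified by a set $D$ of at most $\log_2(2\cdot n!)$ pairs.

If a trace retains all nodes, label it uniformly at random, and let $y_e$ indicate its edges. Compute
$$\prod_{e\in D\cap X}\frac{y_e}{p_e}\prod_{e\in D\setminus X}\left(1-\frac{y_e}{p_e}\right),$$
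and use the value zero for all other traces. This statistic has absolute value at most $p_e^{-|D|}$. Its mean is at least $p_v^n/n!$ for one graph and zero for the other. The trace distributions are therefore at distance at least $n^{-O(n)}$, and the selection argument in the proof of Theorem 4 applies. ∎
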